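# On the Value of a Sparse Graph for Recovering Arbitrary Community Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many nodes are needed to recover the $m$-bit features of $K$ equally likely communities when the features are arbitrary, with no separation assumed. Each node shows an erased and noisy copy of its feature, with Hellinger information $I\le 1/2$ per entry. The graph is a symmetric Stochastic Block Model (SBM) of bounded average degree, with $a$ planted within-community edges per node on average. Noise and graph parameters are known. For $K\ge4$ a power of two, $\ell=\log_2(2K)$ and $m\ge 2\ell$, we determine the answer up to a factor polynomial in $K$. If $a$ is bounded below $1$, it is $I^{-1}\log m+(s_*I)^{-\ell}$ with $s_*=1+\ell/\log_2(2+1/a)$, and a polynomial-time algorithm attains it. If $a>1$ and $K$ is large, it is $I^{-1}\log m$, attained by exhaustive search. In particular, any fixed $a>0$ allows efficient recovery from $K^{C}e^{1/I}\log m$ nodes with $C$ independent of the noise, which is impossible without a graph.**

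***Index Terms*—Community features, Stochastic Block Model, Population recovery, Graph side information, Sample complexity**

## I. Introduction

A social recommender observes a friendship graph and a few noisy ratings per user. It wants the rating vector of each community. Yoon, Lee and Suh [1] studied when these vectors and the communities can both be recovered exactly. They take a fixed number of communities, features that differ in a constant fraction of their entries, and a graph whose degree diverges. Such a graph classifies almost all users by itself, and the features then follow by majority vote.

We ask what the graph is worth when these assumptions fail. There may be many communities, two of them may differ on a single item, and the graph may be far too sparse to cluster. The labels are then out of reach in general, but the features can still be recovered exactly.

The observation model is that of [1]. Each of $n$ nodes belongs to one of $K$ equally likely communities, and community $k$ has a feature $u_k\in\{\pm1\}^m$. A node reveals each entry of its feature with probability $p$, flipped with probability $\theta$. The information per entry is
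$$I:=p\,(\sqrt{1-\theta}-\sqrt\theta)^2 .$$
On average a node has $b$ background edges and $a$ additional edges inside its community. We take $a,b$ bounded and $I\le 1/2$, and we assume that the parameters are known.

Let $K\ge4$ be a power of two, $\ell=\log_2(2K)$ and $m\ge2\ell$. For fixed $a$ and $b$, our main theorem gives the following number of nodes, up to a factor $K^{O(1)}$ whose exponent does not depend on $m,p,\theta$.

| Graph | Nodes necessary and sufficient | Method |
|---|---|---|
| $a=0$ (uninformative) | $I^{-1}\log m+I^{-\ell}$ | polynomial time |
| $0<a<1$ | $I^{-1}\log m+(\ell I)^{-\ell}$ | polynomial time |
| $a>1$, $K\ge K_0(a,b)$ | $I^{-1}\log m$ | exhaustive search |

The first row is the baseline, and our subject is the other two. In the second row the graph is below the Kesten–Stigum threshold $a^2=a+b$, and its planted edges form only small components. It nevertheless multiplies the effective information by $\log K$. At $I=1/\log K$ and $m=2\ell$, this lowers the sample size from $K^{\Theta(\log\log K)}$ to $K^{O(1)}$. The third row shows a second transition, at the point where the planted edges percolate. The theorem also covers the whole passage from the first row to the second as $a\to0$.

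Sec. II formulates the problem. Sec. III states the limit and proves the converse and the case $a>1$. Sec. IV gives the efficient algorithm, and Sec. V concludes.

### A. Related works

Ahn et al. [2] found the exact recovery threshold for two communities, and [1] treats $K$ communities of unequal sizes. Later work allows several rating levels [3], hierarchies [4] and item graphs [5]. These papers obtain sharp or nearly sharp constants for a fixed number of clusters, and their target includes every label. Our target is the set of features. We give up factors polynomial in $K$ in exchange for arbitrary features, growing $K$ and bounded degree.

Without the graph, our problem is the *population recovery* problem of Dvir et al. [6]. Write $\mu=1-2\theta$. For bit flips at a fixed rate, Wigderson and Yehudayoff [7] obtained complexity polynomial in $K^{\log K}$, and Lovett and Zhang [8] polynomial in $K^{\log\log K}$. De, Saks and Tang [9] reached $K^{\tilde O(1/\mu^4)}$. Erasures, with no bound on the support size, are treated in [10]–[12]. In all these bounds the exponent grows with the noise. The standard parity example, which we also use, shows that this is unavoidable for independent samples. We show that every graph with fixed $a>0$ removes this dependence, and we determine how much more it can do.

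Groups of samples with a common label are known to help in learning mixtures [13], as are windows of a hidden Markov chain [14]. Paths in the graph play that role here. For many communities, [15], [16] place the information-theoretic threshold for weak recovery of labels at $a$ of constant order. We need an almost pure subset of every community, and we find one for each $a>1$ once $K$ is large.

### B. Notations

- $\log$ is the natural logarithm, $\mu:=1-2\theta$ and $d:=a+b$. Note that $I=p(1-\sqrt{1-\mu^2})\le p\mu^2$.
- $P_x$ is the law of the observed copy of a string $x$. For a distribution $w$ on strings, $P_w:=\sum_x w(x)P_x$.
- $d_H$ is Hamming distance. We have $\sum_y\sqrt{P_x(y)P_z(y)}=(1-I)^{d_H(x,z)}$.
- $x|_J$ is the restriction of $x$ to a set $J$ of columns.
- $V_k$ is community $k$ and $n_k:=|V_k|$. The number of edges inside a node set $T$ is $e(T)$.
- $C$ is a constant that may change between lines. It never depends on $K,m,n,p,\theta$.

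We use the median-of-means bound throughout. A mean can be estimated within $\epsilon$, with failure probability $\delta$, from $O((1+v\epsilon^{-2})\log(2/\delta))$ samples of second moment at most $v$.

## II. Problem Formulation

**Definition 1 (model).** Fix any $u_1,\dots,u_K\in\{\pm1\}^m$, with repetitions allowed. The labels $\sigma(v)$ are independent and uniform on $\{1,\dots,K\}$. Given the labels, the edges of $G$ are independent, with probability
$$\alpha=\frac{b+aK}{n}\ \text{ inside a community},\qquad \beta=\frac bn\ \text{ across communities}.$$
For small $n$ these are truncated at $1$. Given the labels, and independently of $G$, the entries $Y_v(j)$ are independent. They equal $u_{\sigma(v)}(j)$, $-u_{\sigma(v)}(j)$ and $0$ with probabilities $p(1-\theta)$, $p\theta$ and $1-p$. Here $0<p\le1$ and $0\le\theta<1/2$.

**Definition 2 (sample complexity).** An estimator sees $(G,Y)$ and knows $K,p,\theta,a,b$. It *succeeds* if it outputs the set $\{u_1,\dots,u_K\}$. We write $n^*$ for the least positive integer such that, for every $n\ge n^*$, some estimator succeeds with probability at least $0.9$ for all features.

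## III. Achievability and Information Limit

**Definition 3.** Put
$$\ell:=\log_2(2K),\qquad s_*:=1+\frac{\ell}{\log_2(2+1/a)},\qquad \Psi:=\frac{\log m}{I}+(s_*I)^{-\ell},$$
with $s_*=1$ when $a=0$.

**Theorem 1.** *Let $K\ge4$ be a power of two, $m\ge2\ell$ and $I\le1/2$.*

*(i) For every $a_0<1$ and $B\ge1$ there is $C$ such that, for all $a\in[0,a_0]$ and $b\in[0,B]$,*
$$K^{-C}\,\Psi\le n^*\le K^{C}\,\Psi .$$

*(ii) For every $a>1$ and $b\ge0$ there are $C$ and $K_0$ such that, for $K\ge K_0$,*
$$\frac{\log m}{4I}\le n^*\le K^C\,\frac{\log m}{I}.$$

*Proof:* The upper bound in (i) is Theorem 2 of Sec. IV. Here we prove the upper bound in (ii) and then both lower bounds.

**Achievability for $a>1$.** Let $n\ge K^CI^{-1}\log m$ and $N:=n/K$. Taking $C$ large makes $K/N$ as small as we wish. The *cycle rank* of a graph is its number of edges, minus its number of nodes, plus its number of components.

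**Lemma 1.** *There are $c_1,\delta\in(0,1)$ with the following property, where $\epsilon:=c_1/8$. For every $\xi>0$, $K\ge K_0(\xi)$ and $N\ge K$, with probability $1-O_\xi(K/N)$:*

*(a) each $G[V_k]$ has at most $2N$ nodes and cycle rank at least $c_1N$;*

*(b) $e(T)\le(1+\epsilon)|T|$ whenever $T$ lies in one community and $|T|\le\delta N$;*

*(c) if $|S|\le2N$, the graphs $G[S\cap V_k]$ have in total at most $3\xi N$ components that contain a cycle;*

*(d) for every tree in $G$ with at most $2N$ nodes, at most $\xi N$ further edges join two of its nodes that lie in different communities.*

*Proof.* Fix $a'\in(1,a)$. By Chebyshev's inequality, all $n_k$ lie in $[a'N/a,2N]$ with probability $1-O(K/N)$. For (a)–(c) we condition on such labels. Note that $a/N\le\alpha\le d/N$.

(a) $G[V_k]$ dominates $G(n_k,a'/n_k)$, whose giant component has linearly more edges than nodes with high probability [17]. So the expected cycle rank is at least $2c_1N$ for some $c_1>0$. One edge changes the cycle rank by at most one, so its variance is $O(N)$ by the Efron–Stein inequality. Apply Chebyshev's inequality and a union bound.

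(b) Let $r=\lfloor(1+\epsilon)t\rfloor+1$. The expected number of violating sets of size $t$ is at most
$$K\Big(\frac{2eN}{t}\Big)^t\Big(\frac{edt}{2N}\Big)^r=K(e^2d)^t\Big(\frac{edt}{2N}\Big)^{r-t}.$$
For $t\le2/\epsilon$ this is $O(K/N)$. For larger $t\le\delta N$ we have $r-t-1\ge\epsilon t/2$, so it is at most $K(edt/2N)2^{-t}$ if $\delta$ is small. Sum over $t$.

(c) The expected number of within-community cycles of length $g$ is at most $K(2d)^g$. By Markov's inequality, at most $\xi N$ such cycles are shorter than $1/\xi$, except with probability $O_\xi(K/N)$. Moreover, at most $2\xi N$ of the components have $1/\xi$ or more nodes.

(d) Averaging over the labels, a given tree on $t$ nodes is present with probability $(d/n)^{t-1}$. By Cayley's formula the expected number of such trees is at most $n(ed)^t$. Given the labels and the tree, the number of further cross edges is binomial with mean at most $2bN/K$. Hence (d) fails with probability at most
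$$2N\cdot n\,(ed)^{2N}\Big(\frac{2eb}{\xi K}\Big)^{\xi N}.$$
For large $K$ this is at most $2N^3e^{-N}$. □

Choose $\xi\le c_1/6$ so that $\zeta:=64\xi/(c_1\delta)\le\delta^2/100$, and assume (a)–(d). For nonempty $S$ define
$$\Phi(S):=e(S)-(1+\epsilon)|S|,\qquad R(S):=N\Phi(S)/|S|^2 .$$
Call $S$ *good* if it is connected, $\delta N\le|S|\le2N$, $R(S)\ge c_1/16$, and no subset of $S$ has a larger value of $R$. This property depends on $G$ alone.

**Claim 1.** *Every community contains a good set. Every good set has all but at most $\zeta N$ of its nodes in one community.*

*Proof.* Let $T$ be the union of the components of $G[V_k]$ that contain a cycle. By (a) and (c), $e(T)-|T|\ge c_1N/2$, so $R(T)\ge c_1/16$. Take a subset of $V_k$ that maximizes $R$. By (b) it has more than $\delta N$ nodes. It is connected, because $\Phi$ is additive over components while $|S|^2$ is strictly superadditive. So it is good.

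Now let $S$ be good and $S_k=S\cap V_k$. Extend spanning forests of the graphs $G[S_k]$ to a spanning tree of $G[S]$. By (d), at most $\xi N$ non-tree edges cross communities. The remaining non-tree edges are counted by the cycle ranks of the components $T$ of the $G[S_k]$. A component with a cycle has rank
$$\Phi(T)+\epsilon|T|+1\le R(S)|T|^2/N+\epsilon|T|+1 .$$
Summing and using (c),
$$R(S)|S|^2/N=\Phi(S)\le R(S)\sum_k|S_k|^2/N+4\xi N .$$
Since $\sum_k|S_k|^2\le|S|\max_k|S_k|$, we get $|S|-\max_k|S_k|\le4\xi N^2/(R(S)|S|)\le\zeta N$. □

By exhaustive search, take a maximal family of good sets whose pairwise intersections have size at most $2\zeta N$. Two good sets with different majority communities always meet this condition. So, by Claim 1 and maximality, each community is the majority of some member.

No community is the majority of $r=\lceil8/\delta\rceil$ members, since those would cover at least $r\delta N/2-r^2\zeta N>2N$ of its nodes. The family therefore has $O(K)$ members.

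In each member, take the sign of every column sum of $Y$. At least three quarters of the member lies in one community, and $Y$ is independent of $G$ given the labels. By Bernstein's inequality each sign is wrong with probability at most $e^{-I\delta N/11}$. A union bound over $O(Km)$ signs proves the upper bound in (ii).

**Converse, first term.** Let the first $\ell-1$ columns encode $k$. In each of the other columns, give all communities the same independent random sign. There are at least $m/2$ such columns. Their observations are mutually independent and independent of all other data.

By Le Cam's inequality, each sign is misjudged with probability at least $\frac14(1-I)^{2n}\ge\frac14e^{-4In}$. If $n\le\log m/(4I)$, the success probability is at most $e^{-1/8}<0.9$. This holds for every $a$ and $b$, and it completes (ii).

**Converse, second term.** Let $a\le a_0$ and $b\le B$. We find constants $c>0$ and $n_0$ such that recovery is impossible whenever
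$$\max(K^8,n_0)\le n\le\big(c/(s_*I)\big)^{\ell}. \tag{1}$$
This gives $n^*\ge K^{-C}(s_*I)^{-\ell}$. Indeed, if no integer satisfies (1), then $(s_*I)^{-\ell}\le K^C$ and the bound is trivial. Note that (1) forces $s_*I\le c$.

Under hypothesis $\pm$, the first $\ell$ columns of the features run over the $K$ strings with product $\pm1$. All other columns equal $1$ and can be ignored. The two feature sets are disjoint.

As in information percolation [18], we reveal the planted edges. Write $G$ as the union of an independent $G(n,\beta)$ and a graph $H$ that joins each within-community pair with probability $\gamma=aK/(n-b)$. It suffices to show that the two laws $\mathbb P_\pm$ of $(H,Y)$ are close.

Let $\mathbb Q$ have the same law of $H$. Under $\mathbb Q$, each component of $H$ receives an independent uniform $z\in\{\pm1\}^\ell$, and its nodes are observed through $P_z$.

Under $\mathbb P_\pm$ the labels of different components are dependent, because absent edges carry information. Let $\nu_T$ be the law of the label of a component $T$, given $H$ and all labels outside $T$. Let $\chi_T$ be its $\chi^2$-divergence from the uniform law.

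**Lemma 2.** *With $\eta_T:=\min(1,2|T|I)$,*
$$\mathrm{KL}(\mathbb P_\pm\|\mathbb Q)\le\mathbb E\sum_T\Big[\eta_T^{\ell}+\frac{(1+\eta_T)^\ell-1}{K-1}\,\chi_T\Big]. \tag{2}$$

*Proof.* Condition on $H$ and apply the chain rule over components. By convexity, each term can only grow if we condition on all labels outside $T$ instead of on the earlier observations. We then bound KL by $\chi^2$.

The $|T|$ observations of column $j$ have law $\bar P(y)(1+z_jh(y))$, where $\bar P$ is the average of the laws for $z_j=\pm1$. Here $\mathbb E_{\bar P}h=0$ and $|h|\le1$. The Hellinger bound gives $\mathbb E_{\bar P}h^2\le2(1-(1-I)^{|T|})$, so $\mathbb E_{\bar P}h^2\le\eta_T$. Expanding the product over columns, the $\chi^2$-divergence is at most
$$\sum_{A\ne\emptyset}\eta_T^{|A|}\Big(\sum_k\nu_T(k)\prod_{j\in A}u_k(j)\Big)^2,$$
where $A$ ranges over subsets of the first $\ell$ columns.

For the full set $A$ the square equals $1$. For any other $A$, the product is a balanced $\pm1$ function of $k$. Given $H$, the coordinates of $\nu_T$ are exchangeable, so the square has conditional mean $\mathbb E[\chi_T\mid H]/(K-1)$. □

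If $a=0$, all components are single nodes and $\chi_T=0$, so (2) is at most $n(2I)^\ell\le(2c)^\ell$. Now let $a>0$ and $L:=\log_2(2+1/a)$.

Call the labels *balanced* if $\max_k|n_k-n/K|\le n^{5/8}$. Given balanced labels and large $n_0$, the component $T(v)$ of a node $v$ is dominated by a branching process with binomial offspring of mean $a'\le\min\{2a,(1+a_0)/2\}$. The Chernoff bound gives
$$\Pr(|T(v)|-1\ge t\mid\sigma)\le(a'e^{1-a'})^t\le e^{-c_2Lt}, \tag{3}$$
where $c_2>0$ depends only on $a_0$.

Let $\mathcal E$ be the event that the labels are balanced and all components have at most $n^{1/8}$ nodes. By Hoeffding's inequality and (3), $\Pr(\mathcal E^c)$ decays faster than any power of $n$. The sum in (2) never exceeds $3Kn$. Hence $\mathcal E^c$ contributes at most $0.01$ when $n_0$ is large.

By (3), the conditional $L^\ell$ norm of $|T(v)|$ is at most $1+\ell/(c_2L)\le Cs_*$. So the first terms of (2) contribute at most $n(Cs_*I)^\ell\le(Cc)^\ell$ on $\mathcal E$.

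For the second terms, let $n_k'$ count the nodes of $V_k$ outside $T$. The likelihood of $H$ gives $\nu_T(k)\propto(1-\gamma)^{|T|n_k'}\propto e^{-t_k}$, where
$$t_k:=\gamma'|T|\Big(n_k'-\frac{n-|T|}{K}\Big),\qquad \gamma':=-\log(1-\gamma)\le\frac{2aK}{n}.$$
We have $\sum_kt_k=0$, so the average of $e^{-t_k}$ is at least $1$. On $\mathcal E$ we also have $|t_k|\le1$, because $K\le n^{1/8}$. With $\Xi:=\sum_k(n_k-n/K)^2$, it follows that
$$\chi_T\le\frac1K\sum_k(e^{-t_k}-1)^2\le\frac{32a^2K|T|^2(\Xi+n)}{n^2}.$$
Put $\tau:=2\ell I\le2cL$. For small $c$ and balanced labels, (3) gives
$$\mathbb E\Big[\sum_T|T|^2(e^{\tau|T|}-1)\,\Big|\,\sigma\Big]\le\tau\sum_v\mathbb E\big[|T(v)|^2e^{\tau|T(v)|}\mid\sigma\big]\le Cn\tau e^\tau\le Cc\,n\,4^L .$$
Now $(1+\eta_T)^\ell\le e^{\tau|T|}$, $\mathbb E\,\Xi\le n$ and $a^24^L=(2a+1)^2\le9$. So the second terms contribute at most $Cc$ on $\mathcal E$.

For small $c$, both divergences are therefore at most $0.02$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $0.2$ in total variation. No estimator can succeed with probability $0.9$ under both. ∎

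### A. Intuitive explanation

In the parity example, any $\ell-1$ columns look uniform. To tell the hypotheses apart, one must see all $\ell$ columns for the same label. A single node supplies information of order $I^\ell$.

A planted cluster of $s$ nodes pools its entries and supplies about $(sI)^\ell$. Such clusters become exponentially rare as $s$ grows, and $s_*$ is roughly the largest size whose rarity costs only a polynomial in $K$. When $a>1$, the planted clusters are large and have enough cycles to stand out from the background.

### B. Practical aspects

Theorem 1 says how little information per entry a system with polynomially many users can tolerate. Fix $a$ and $b$, let $K$ grow through powers of two, and let $2\ell\le m\le K^{O(1)}$. Then $n^*\le K^{O(1)}$ if and only if

- $I=\Omega(1)$, when $a=0$;
- $I=\Omega(1/\log K)$, when $0<a<1$;
- $I\ge K^{-O(1)}$, when $a>1$.

We may also let $a\le a_0$ vary with $K$. For the same $m$ and for $I\le1/s_*$, the graph saves a factor $s_*^{\ell}K^{\pm O(1)}$. This is superpolynomial exactly when $a=K^{-o(1)}$.

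## IV. Algorithm and Performance Proof

### A. Comparison with previous work

The algorithm of [1] starts by clustering the graph. Ours never estimates a label. It treats short paths as groups of samples that may share one.

We borrow the column-by-column search from [6]. From [8], [9] we borrow the idea of isolating a string by a filter followed by an interpolating polynomial.

Their filter rests on a union bound over the competing strings. A path of $s\approx\log K$ nodes has $K^s$ possible label sequences, which is too many for that bound. Lemma 5 below supplies a filter whose guarantee does not depend on the number of competitors.

### B. Algorithm description

Put
$$s:=\lfloor\min(s_*,1/I)\rfloor,\qquad \Lambda:=12\Big(\frac{10^4}{sI}\Big)^{\ell},\qquad D:=\big\lceil I^{-1}\log(8K\sqrt{2K})\big\rceil .$$
The algorithm keeps a set $J$ of columns on which it knows the features. Informally, a column is *settled* if the data show how to read it off from the columns in $J$. The proof specifies the three steps.

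**Algorithm 1** Feature recovery

1. Extract disjoint paths of $s$ nodes from $G$ (step 1). Each call below uses fresh paths.
2. Set $J\leftarrow\emptyset$.
3. Test the columns outside $J$, and let $U$ be the set of unsettled ones (step 3).
4. Move $\min(|U|,K^2D)$ columns from $U$ to $J$. Learn the multiset $\{u_k|_J\}$ (step 2).
5. If $U$ is not empty, go to line 3. Otherwise fill in the settled columns and return the features.

### C. Performance proof

**Theorem 2.** *For every $B\ge1$ there is $C$ with the following property. Let $K\ge3$, $m\ge2$, $I\le1/2$, $a,b\in[0,B]$ and $n\ge K^C\Psi$. For all features, Algorithm 1 returns the multiset $\{u_1,\dots,u_K\}$ with probability at least $0.9$. It uses $\mathrm{poly}(n,m)$ arithmetic operations.*

For fixed $a>0$ we have $(s_*I)^{-\ell}\le K^C(\ell I)^{-\ell}\le K^Ce^{1/(eI)}$. Thus $K^Ce^{1/I}\log m$ nodes suffice, with $C$ depending only on $a$ and $b$.

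*Proof:* The choice of $s$ gives
$$s\le\ell+1,\qquad sI\le1,\qquad (2+1/a)^{s-1}\le2K,\qquad \Lambda\le K^C\Psi. \tag{4}$$
If $s=1$, the graph is not used, and all powers with exponent $s-1$ are read as $1$. Otherwise put $\lambda:=a/d$. By (4), $\lambda^{-(s-1)}\le K^C$.

**Extraction of paths (step 1).** A *chain* consists of the observations of $s$ nodes whose labels form the following Markov chain. The first label is uniform. Each later label copies its predecessor with probability $\lambda$, and is drawn afresh uniformly otherwise.

**Lemma 3.** *If $n\ge K^CN_0$, one can produce in polynomial time a sample within $0.05$ in total variation of $N_0$ independent chains.*

*Proof.* Assume $s\ge2$. Keep a pool of unused nodes and make $N_1$ attempts. An attempt removes the first node of the pool and makes it current. It then performs $s-1$ *scans*. A scan removes from the pool all neighbours of the current node, and makes the first of them current. If there is none, the attempt fails.

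Consider the transcript of removed nodes together with their labels. Given the transcript so far, the edges between the current node and the pool are unexamined. The labels in the pool are independent with law $\pi^*(k)\propto(1-\gamma)^{M_k}$. Here $\gamma=aK/(n-b)$, and $M_k$ counts the scanned nodes with label $k$.

Define an ideal process by replacing $\pi^*$ with the uniform law at every step. In it, a pool node is a neighbour with probability $d/n$, whatever the current label. Given the unlabelled transcript, the attempts carry independent label sequences with the Markov law above.

Let $\Delta^2=\sum_k(M_k-\bar M)^2$, where $\bar M$ is the average of the $M_k$. In the ideal process each attempt adds a conditionally independent centred vector of norm at most $s$. Hence $\mathbb E\Delta^2\le N_1s^2$ at every step.

If $n\ge CKsN_1$, then $K\pi^*(k)\ge1/2$ and $|K\pi^*(k)-1|\le CK\Delta/n$. So, in a scan, the $\chi^2$-divergence of the ideal outcome of one pool node from its true outcome is at most $C(d/n)(K\Delta/n)^2$. Drawing the first label of an attempt costs at most $C(K\Delta/n)^2$. There are at most $sN_1$ steps, so the chain rule gives
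$$\mathrm{KL}(\text{ideal}\,\|\,\text{true})\le Cs^3(KN_1/n)^2 .$$

The ideal process removes at most $(1+ds)N_1$ nodes in expectation. While half of the pool remains, a scan succeeds with probability at least $q=1-e^{-d/2}\ge\min(a,1)/4$. Take $N_1=\lceil Cq^{-(s-1)}N_0\rceil$, which is at most $K^CN_0$ by (4).

When $n/N_1$ is a large enough power of $K$, the ideal process completes $N_0$ attempts with probability at least $0.98$. The two processes are then also within $0.03$ in total variation. Output the observations along the first $N_0$ complete attempts. □

From now on we treat the chains as exactly independent.

**Recovery on a given set of columns (step 2).** We need a statistic that recognizes a path whose nodes all carry a given string, and whose variance is also controlled on paths with mixed labels. It is built from the next two lemmas.

**Lemma 4.** *Let $1/2\le\rho<1$, and let $S\subseteq\{\pm1\}^M$ have $k$ elements. The matrix $(\rho^{d_H(x,z)})_{x,z\in S}$ has least eigenvalue at least $(1-\rho)^{\log_2k}$.*

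*Proof.* Let $c=\log_2\frac1{1-\rho}\ge1$ and $\mathcal Q(f)=\sum_{x,z}f(x)f(z)\rho^{d_H(x,z)}$. We show by induction on $M$ that $\mathcal Q(f)\ge k^{-c}\|f\|_2^2$ when $f$ has support size $k$. The case $M=0$ is clear.

Split $f$ into $f_0,f_1$ according to the last coordinate. Let their support sizes be $k_0,k_1$ and their norms $r_0,r_1$. We may assume $k_0,k_1>0$. Then
$$\mathcal Q(f)=\rho\,\mathcal Q(f_0+f_1)+(1-\rho)\big(\mathcal Q(f_0)+\mathcal Q(f_1)\big).$$
With $A_i=(k/k_i)^c-1$, the induction hypothesis and $\|f_0+f_1\|_2\ge|r_0-r_1|$ give
$$k^c\mathcal Q(f)\ge r_0^2+r_1^2+(1-\rho)(A_0r_0^2+A_1r_1^2)-2\rho r_0r_1 .$$
It suffices to show $\sqrt{A_0A_1}\ge\rho/(1-\rho)=2^c-1$. Put $t=k_1/k_0$. By Cauchy–Schwarz and $(1+tu)(1+u/t)\ge(1+u)^2$,
$$A_0A_1=c^2\int_0^1(1+tu)^{c-1}du\int_0^1(1+u/t)^{c-1}du\ge\Big(c\int_0^1(1+u)^{c-1}du\Big)^2 .$$
The right side is $(2^c-1)^2$. □

Identify vectors in $\{0,1\}^\Omega$ with subsets of a finite set $\Omega$. Put $r=p/8$, and let $Q_x$ be the law of independent bits with means $r(1+\mu x_i)$.

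**Lemma 5.** *For every distribution $w$ on $\{0,1\}^\Omega$ there is an event $A$ such that $\phi(x):=Q_x(A)$ satisfies $\phi(0)\ge1/2$ and*
$$\sum_{x,z}w(x)w(z)\,\phi(x)\phi(z)\,e^{I|x\cap z|/800}\le8 .$$

*Proof.* Put $h=\mu/9$ and define
$$L_x(y):=\frac{(1+h)^{|x\cap y|}}{(1+rh)^{|x|}},\qquad \bar L:=\sum_xw(x)L_x,\qquad A:=\{\bar L\le2\}.$$
The function $\bar L$ is increasing and has mean $1$ under $Q_0$. So $\phi(0)\ge1/2$. Direct calculation gives
$$\mathbb E_{Q_0}[L_xL_z]=\Big(1+\frac{r(1-r)h^2}{(1+rh)^2}\Big)^{|x\cap z|}\ge e^{I|x\cap z|/800}.$$
Let $Q_{xz}$ be the probability measure proportional to $L_xL_zQ_0$. Then
$$\sum_{x,z}w(x)w(z)\,\mathbb E_{Q_0}[L_xL_z]\;Q_{xz}(\bar L\le4)=\mathbb E_{Q_0}\big[\bar L^2\,\mathbf 1\{\bar L\le4\}\big]\le4 .$$
It therefore suffices to prove
$$Q_{xz}(\bar L\le4)\ge\tfrac12\phi(x)\phi(z). \tag{5}$$

Draw $y^0\sim Q_0$. Independently draw $\xi\subseteq x$ and $\xi'\subseteq z$, keeping each element with probability $r\mu/(1-r)$. Then $y=y^0\cup\xi$ has law $Q_x$, and $y'=y^0\cup\xi'$ has law $Q_z$. Harris's inequality [19] states that decreasing events of independent bits are positively correlated. Thus $\Pr(y,y'\in A)\ge\phi(x)\phi(z)$.

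Form $y''$ by adding to $y^0$ each element of $\xi\cup\xi'$ independently with probability $1/3$. Since $(1+h/3)^2\le1+h$, every $u\subseteq\Omega$ satisfies
$$\mathbb E[L_u(y'')\mid y^0,\xi,\xi']=L_u(y^0)(1+h/3)^{|(u\cap(\xi\cup\xi'))\setminus y^0|}\le\sqrt{L_u(y)L_u(y')} .$$
Hence the conditional mean of $\bar L(y'')$ is at most $(\bar L(y)+\bar L(y'))/2$. This is at most $2$ when $y,y'\in A$. Markov's inequality gives $\Pr(\bar L(y'')\le4)\ge\frac12\phi(x)\phi(z)$.

Both $Q_{xz}$ and the law of $y''$ are product measures with means $r$ outside $x\cup z$. On $x\cup z$, the means of $Q_{xz}$ are at most $r(1+h)^2\le r(1+\mu/3)$, and those of $y''$ are at least $r(1+\mu/3)$. As $\bar L$ is increasing, (5) follows. □

**Lemma 6.** *Let $x_0\in S\subseteq\{\pm1\}^M$ with $|S|\le2K$. Let $w$ be any distribution on $(\{\pm1\}^M)^s$. There is a function $g$ with*
$$\mathbb E_{P_x^{\otimes s}}\,g=\mathbf 1\{x=x_0\}\quad\text{for all }x\in S,\qquad \mathbb E_{P_w}\,g^2\le\Lambda .$$

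*Proof.* Let $\Omega$ index the $sM$ entries. Identify each $s$-tuple of strings with the set of entries where it differs from $(x_0,\dots,x_0)$. Identify $x\in S$ with the tuple $(x,\dots,x)$, so that $x_0$ becomes $0$. After a change of signs, an entry with hidden bit $t\in\{0,1\}$ is observed as a variable $y$ with $\mathbb E|y|=p$ and $\mathbb Ey=p\mu(2t-1)$.

We may use extra randomness in $g$. Averaging it out preserves the means and does not increase the second moment.

*Splitting.* Let $R_t$ be the law of two independent bits of mean $r(1+\mu t)$. For $o\ne(0,0)$ we have $1\le R_1(o)/R_0(o)\le(1+\mu)^2$, and so $|R_1(o)-R_0(o)|\le\mu(R_1(o)+R_0(o))$. Given $y$, output $o\ne(0,0)$ with probability
$$\frac{|y|\,(R_1(o)+R_0(o))+y\,(R_1(o)-R_0(o))/\mu}{2p},$$
and output $(0,0)$ otherwise. These numbers are nonnegative and sum to at most $6r/p<1$. The output has law $R_t$.

Doing this in every entry turns the observation of a tuple $x$ into two independent samples $y^1,y^2\sim Q_x$.

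*Interpolation.* Put $v=800/I$ and $\kappa=1/(3v)$. Let $\Gamma=\big((1+\kappa)^{|x\cap z|}\big)_{x,z\in S}$. Dividing row and column $x$ by $(1+\kappa)^{|x|/2}$ gives the matrix of Lemma 4 with $\rho=(1+\kappa)^{-s/2}$. Since $sI\le1$, we have $sI/10^4\le1-\rho\le1/2$. The scaling factor at $0$ is $1$, so $(\Gamma^{-1})_{00}\le\Lambda/12$.

Define the multilinear polynomial
$$F(z)=\sum_{T\subseteq\Omega}F_T\prod_{i\in T}z_i:=\sum_{x\in S}(\Gamma^{-1})_{0x}\prod_{i\in x}(1+\kappa z_i).$$
Then $F(x)=\mathbf 1\{x=0\}$ on $S$, and
$$\sum_T(3v)^{|T|}F_T^2=(\Gamma^{-1})_{00}\le\Lambda/12. \tag{6}$$
Let $\hat x_i=(y^2_i-r)/(r\mu)$. Take $A$ and $\phi$ from Lemma 5, and set
$$g:=\mathbf 1\{y^1\in A\}\,F(\hat x)/\phi(0).$$
Given $x$, the $\hat x_i$ are independent with means $x_i$. So $g$ has mean $\phi(x)F(x)/\phi(0)$, as required.

*Second moment.* The variance of $\hat x_i$ is at most $16/(p\mu^2)\le v$. Let $Z$ be a centred Gaussian vector with independent entries of variance $v$. By multilinearity,
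$$\mathbb E[F(\hat x)^2\mid x]=\sum_T(\partial_TF(x))^2\prod_{i\in T}\mathrm{Var}(\hat x_i)\le\mathbb EF(x+Z)^2 .$$
Let $W(Z)=\sum_xw(x)\phi(x)\exp\big((\langle x,Z\rangle-|x|/2)/v\big)$. Lemma 5 says exactly that $\mathbb EW^2\le8$. A change of measure and Cauchy–Schwarz give
$$\mathbb E_{P_w}g^2\le4\,\mathbb E[W(Z)F(Z)^2]\le4\sqrt8\,\|F(Z)\|_4^2 .$$
Gaussian $(2,4)$-hypercontractivity [20] states that $\|F(Z)\|_4^2\le\sum_T(3v)^{|T|}F_T^2$. Now apply (6). □

**Lemma 7.** *For any nonempty set $J$ of columns, the multiset $\{u_k|_J\}$ can be found from $K^C(\Lambda+I^{-2}\log(2|J|))$ chains, with failure probability at most $1/(200K^2)$. The time is polynomial in $|J|$ and this number of chains.*

*Proof.* For columns $j\ne j'$, the product $Y_v(j)Y_v(j')$ has second moment $p^2$. Its mean is $p^2\mu^2$ if the two columns agree in every community, and at most $p^2\mu^2(1-2/K)$ otherwise. So the first nodes of $K^CI^{-2}\log(2|J|)$ chains identify all duplicate columns. Keep one column of each kind, which leaves at most $2^K$.

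Add these columns one at a time. Suppose the distribution of the feature on the earlier columns is known. Let $\bar\pi$ be its extension by a uniform bit, and let $S$ be the support of $\bar\pi$. Then $|S|\le2K$ and $\bar\pi\ge1/(2K)$ on $S$. The true extended distribution $\pi$ satisfies $\pi\le2\bar\pi$, and its values are multiples of $1/K$.

*Removing label changes.* Let $\mathsf M_t=\sum_x\pi(x)P_x^{\otimes t}$. Let $\mathsf R_t$ be the law of the first $t$ observations of a chain, restricted to the current columns. Conditioning on the first fresh label gives
$$\mathsf R_t=\lambda^{t-1}\mathsf M_t+(1-\lambda)\sum_{i=1}^{t-1}\lambda^{i-1}\mathsf M_i\otimes\mathsf R_{t-i}.$$
Solving this recursion,
$$\lambda^{s-1}\mathsf M_s=\sum_{t_1+\dots+t_q=s}(\lambda-1)^{q-1}\,\mathsf R_{t_1}\otimes\dots\otimes\mathsf R_{t_q}, \tag{7}$$
where the sum is over the $2^{s-1}$ compositions of $s$.

Choose a composition uniformly. Concatenate initial segments of $q$ fresh chains, of lengths $t_1,\dots,t_q$, into a sample $X$. Give it the weight $\omega=(2/\lambda)^{s-1}(\lambda-1)^{q-1}$. Then $|\omega|\le K^C$, and by (7), $\mathbb E[\omega g(X)]=\mathbb E_{\mathsf M_s}g$ for every $g$.

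*Estimating $\pi$.* Define $\bar{\mathsf M}_t$ from $\bar\pi$ in the same way. Let $\mathsf W$ be the average of $\bar{\mathsf M}_{t_1}\otimes\dots\otimes\bar{\mathsf M}_{t_q}$ over all compositions. This is a known law of the form $P_w$. The law of $X$ is a mixture of products of the $\mathsf M_t$, so it is at most $4^s\mathsf W$ pointwise.

For $x\in S$ put $\psi_x=P_x^{\otimes s}/\mathsf W$, so that $0\le\psi_x\le2^sK$. Let $\Sigma$ be the Gram matrix of these functions in $L^2(\mathsf W)$. Lemma 6 provides a biorthogonal system for them, so $\Sigma$ is invertible. Projecting that system onto their span gives
$$g_x=\sum_z(\Sigma^{-1})_{xz}\psi_z,\qquad \mathbb E_{\mathsf W}\,g_x^2=(\Sigma^{-1})_{xx}\le\Lambda .$$
Thus $\omega g_x(X)$ has mean $\pi(x)$ and second moment at most $K^C\Lambda$. Median of means, followed by rounding, finds $\pi$ exactly from $K^C\Lambda\log(1/\delta)$ chains, with failure probability $\delta$.

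Take $\delta=2^{-K}/(400K^2)$. Along a correct run, each $\bar\pi$ is determined by the features. So the same chains can serve for all columns, by a union bound.

*Running time.* One can sample from $\mathsf W$ and evaluate $\psi_x$ in polynomial time, since $2^s\le4K$. The $\psi_x$ are bounded, and $\|\Sigma^{-1}\|\le\mathrm{tr}\,\Sigma^{-1}\le2K\Lambda$. Hence $\mathrm{poly}(K,\Lambda)$ simulated samples determine each $\omega g_x$ uniformly within $1/(8K)$, with failure probability at most $\delta/2$. Estimating the means within $1/(8K)$ then leaves the rounding correct. The simulation uses no data. □

**Recovery of the remaining columns (step 3).** Suppose $S=\{u_k|_J\}$ is known. For $x\in S$ let
$$E_x:=\{y: P_z(y)\le2K\,P_x(y)\text{ for all }z\in S\}.$$
A union bound and the Hellinger identity of Sec. I-B give
$$P_x(E_x)\ge\tfrac12,\qquad P_z(E_x)\le\sqrt{2K}\,(1-I)^{d_H(x,z)} \quad (z\in S). \tag{8}$$
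For $j\notin J$ and $\varepsilon=\pm1$, consider the statistic
$$\tfrac12\,\mathbf 1\{Y_v|_J\in E_x\}\Big(1-\frac{\varepsilon\,Y_v(j)}{p\mu}\Big).$$
Its second moment is at most $1/I$, and its mean is
$$t(x,j,\varepsilon)=\frac1K\sum_{k:\,u_k(j)\ne\varepsilon}P_{u_k|_J}(E_x).$$
The first nodes of $K^CI^{-1}\log m$ chains estimate all these means within $1/(8K)$, with failure probability at most $1/(200K^2)$.

Call $j$ *settled* if for every $x\in S$ there is a sign $\varepsilon_x$ whose estimate is at most $1/(4K)$. By (8), two facts hold.

- If $j$ is settled, then $t(x,j,\varepsilon_x)<1/(2K)$. Hence $u_k(j)=\varepsilon_x$ whenever $u_k|_J=x$, and the column is filled in correctly.
- Suppose $u_k(j)=u_{k'}(j)$ for every pair at distance less than $D$ on $J$. Then the correct sign has $t\le1/(8K)$ for every $x$, so $j$ is settled.

Thus each unsettled column separates some pair at distance less than $D$ on $J$. Adding $K^2D$ such columns raises the distance of one of these pairs to at least $D$. So there are at most $K^2$ rounds, and $|J|\le K^4D$ throughout.

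Since $\ell\ge5/2$ and $sI\le1$, we have $I^{-2}\log(2|J|)\le K^CI^{-5/2}\le K^C\Lambda$. All rounds together therefore use $K^C(\Lambda+I^{-1}\log m)\le K^C\Psi$ chains, and they fail with probability at most $0.01$. Lemma 3 supplies the chains at an additional cost of $0.05$. ∎

**Remark 1.** Algorithm 1 also returns the multiplicities, and the model is symmetric in the community names. So any estimator of the labels that requires known features can be run on its sorted output. The error probability, up to renaming communities, grows by at most $0.1$.

## V. Conclusion

For equally likely communities and bounded average degree, we determined up to a polynomial in $K$ how many nodes are needed to recover arbitrary binary features. A subcritical graph multiplies the information in the term $I^{-\ell}$ by $s_*$, and this gain is achievable in polynomial time. For large $K$, a supercritical graph removes that term.

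Several cases remain open. The matching subcritical converse is proved only when $K$ is a power of two. We have not determined the limit at $a=1$, for growing background degree, or for unequal community probabilities. For $a>1$, our optimal estimator uses exhaustive search, and we do not know whether an efficient algorithm can improve on Theorem 2 below the Kesten–Stigum threshold.
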